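# A SHORT PROOF OF THE EVANS–WEBER THEOREM ON STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification: 62L20, 60F15*

Evans and Weber showed that a real-valued iterative scheme tends to zero almost surely under three conditions on the sign, size and total magnitude of its expected corrections, together with summability of the $p$-th absolute moments of its noise for some $1<p\le 2$. We give a short proof under the same hypotheses. The only result quoted is the martingale convergence theorem.

## 1. Introduction

Stochastic approximation goes back to the root-finding scheme of Robbins and Monro [13], whose almost sure convergence was established by Blum [1]. Burkholder [2] and Dvoretzky [6] went on to treat whole classes of schemes at once. Evans and Weber [7] dispensed with a fixed regression function and placed their hypotheses directly on the successive corrections.

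The proof in [7] is modelled on Blum's. It excludes divergence to $\pm\infty$, then excludes oscillation by a crossing argument with several cases, and finally identifies the limit. We know of no later proof of this particular theorem.

The closest short argument is the proof of Dvoretzky's theorem, for square integrable noise, by Derman and Sacks [5]. Vajjha, Trager, Shinnar and Pestun [14] chose it for formalization as the shortest they knew, and Jiang and Xiao [9] have recently built on it. That argument bounds the individual noise terms by the Chebyshev inequality and the Borel–Cantelli lemma, and forms a second martingale by attaching signs to the noise. It ends with a lemma on recursive inequalities perturbed by a convergent series whose terms may have either sign.

In this note we remove the noise exactly, before taking absolute values. Subtracting the tail of the noise series from the iterate leaves a noise-free recursion. If the expected corrections are not absolutely summable, this recursion must enter any given interval $[-\epsilon,\epsilon]$ at a late time, and it can then never leave $[-2\epsilon,2\epsilon]$. No crossing argument, separate proof of boundedness or lemma on recursive inequalities is needed. The von Bahr–Esseen inequality, used in [7], is also avoided.

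The ingredients have precedents. Absorbing the tail of the noise into the iterate is a known device; see Delyon, Lavielle and Moulines [4] and the perturbed state method in Kushner and Yin [12]. Arguing deterministically along each sample path is the approach of Kulkarni and Horn [11] and of Karandikar and Rao [10], among others. The alternative (4) below is a noise-free form of the inequality underlying [5] and [6]. The convergence of the noise series is a special case of a theorem of Chow [3], and we include the standard truncation proof. Our contribution is to combine these ideas into a short proof of the full result of [7].

## 2. Notation and Result

Let $X_0,V_0,V_1,\ldots$ be real random variables on a probability space $(\Omega,F,P)$, and let

$$X_{n+1}=X_n-V_n,\qquad F_n=\sigma\{X_0,\ldots,X_{n+1}\},\qquad n\ge0 .$$

For $n\ge1$ split the correction $V_n$ into its conditional mean, assumed to exist and be finite, and a noise term:

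$$M_n=E(V_n\mid F_{n-1}),\qquad Z_n=V_n-M_n .$$

Thus $Z_n$ is $F_n$-measurable and $E(Z_n\mid F_{n-1})=0$.

**THEOREM** (Evans and Weber [7]). *Suppose that*

*(i) $P(|X_n|>\epsilon \text{ and } X_nM_n<0 \text{ for infinitely many } n)=0$ for every $\epsilon>0$;*

*(ii) $|M_n|/(1+|X_n|)\to0$ almost surely;*

*(iii) $\sum_{n=1}^\infty E|Z_n|^p<\infty$ for some $p\in(1,2]$;*

*(iv) $P\big(0<\liminf|X_n|\le\limsup|X_n|<\infty,\ \sum_{n=1}^\infty|M_n|<\infty\big)=0$.*

*Then $X_n\to0$ almost surely.*

Condition (iii) serves only to make $\sum Z_n$ converge. Conditions (i) and (ii) say that at late times, and away from the origin, the step $-M_n$ points towards the origin and does not overshoot it. The proof rests on the fact that both properties survive when $X_n$ is altered by a sequence tending to zero. Condition (iv) is needed only at the last moment, to dispose of the second possibility in the following lemma.

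**LEMMA.** *If (i)–(iii) hold then, with probability one, either*

*(a) $X_n\to0$, or*

*(b) $\sum|M_n|<\infty$ and $X_n$ has a finite limit.*

**Proof.** We first check that $\sum Z_n$ converges almost surely. Put $K=\sum E|Z_n|^p$, $A_n=Z_n1_{\{|Z_n|\le1\}}$ and $B_n=Z_n-A_n$, so that $A_n^2\le|Z_n|^p$ and $|B_n|\le|Z_n|^p$. Since $E(Z_n\mid F_{n-1})=0$,

$$Z_n=\big[A_n-E(A_n\mid F_{n-1})\big]+\big[B_n-E(B_n\mid F_{n-1})\big].$$

The first brackets are mutually orthogonal, with second moments at most $EA_n^2$. The second brackets have first absolute moments at most $2E|B_n|$. Hence

$$E\Big|\sum_{j=1}^nZ_j\Big|\le K^{1/2}+2K\qquad\text{for all } n .$$

A martingale bounded in $L^1$ converges almost surely to a finite limit (Hall and Heyde [8], p. 17), so $\sum Z_n$ converges almost surely.

Now fix a sample point at which $\sum Z_n$ converges, the limit in (ii) holds, and none of the null events in (i) with $\epsilon=1,\frac12,\frac13,\ldots$ occurs. Almost every point is of this kind, and the rest of the argument is deterministic. Define

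$$Y_n=X_n-\sum_{j=n}^\infty Z_j .$$

Since $X_{n+1}=X_n-M_n-Z_n$, we have

$$Y_{n+1}=Y_n-M_n\qquad\text{and}\qquad X_n-Y_n\to0. \tag{1}$$

If $\sum|M_n|<\infty$, then (1) gives (b). So suppose that $\sum|M_n|=\infty$, and let $\epsilon>0$. There is an $N$ such that, for all $n\ge N$,

$$Y_nM_n\ge0\quad\text{whenever } |Y_n|>\epsilon, \tag{2}$$

$$|M_n|\le\max(\epsilon,|Y_n|). \tag{3}$$

Here (2) follows from (i): once $|X_n-Y_n|<\epsilon/2$, the inequality $|Y_n|>\epsilon$ forces $X_n$ to have the sign of $Y_n$ and $|X_n|>\epsilon/2$. Likewise (3) follows from (ii): the ratio $(1+|X_n|)/\max(\epsilon,|Y_n|)$ is bounded in $n$, because $X_n-Y_n$ is.

By (1), (2) and (3), for $n\ge N$,

$$\begin{aligned}
|Y_{n+1}|&=|Y_n|-|M_n| &&\text{if } |Y_n|>\epsilon,\\
|Y_{n+1}|&\le2\epsilon &&\text{if } |Y_n|\le\epsilon .
\end{aligned}\tag{4}$$

The first line cannot apply to every $n\ge N$, since summing it would give $\sum_{n\ge N}|M_n|\le|Y_N|<\infty$. Hence $|Y_k|\le\epsilon$ for some $k\ge N$. Whichever line of (4) applies, $|Y_n|\le2\epsilon$ implies $|Y_{n+1}|\le2\epsilon$, and so $|Y_n|\le2\epsilon$ for all $n\ge k$. As $\epsilon$ was arbitrary, $Y_n\to0$, and (1) gives (a). ∎

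**Proof of the Theorem.** By the lemma, at almost every point where $X_n$ fails to tend to $0$, we have $\sum|M_n|<\infty$ and $X_n$ has a finite non-zero limit. By (iv), such points form a null set. ∎
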